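# Coordinating Competitive Assortments and Prices with Wholesale Prices Under Hierarchical Consumer Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brands that choose assortments and prices independently can lose most of a category's profit, and with economies of scale their game may have no pure-strategy equilibrium. We ask when per-unit wholesale prices, which may differ by product, remove both problems. We allow any ownership of the products and any costs that are concave in sales, provided that a brand can make a product less attractive at no cost, for instance by raising its price. For smooth additive random utility models with full support, wholesale prices support every centralized optimum as a Nash equilibrium in all such environments if and only if inverse demand is quasiconcave. Nested logit models of any depth meet this condition, even when brands cut across nests. If each first-stage nest belongs to one brand and all products have the same linear price sensitivity, then one wholesale price per brand makes *every* pure-strategy equilibrium optimal. If consumers choose a product type before a brand, and brands make design choices that affect several products, an inferior equilibrium can survive. For every proper mixture of brand-first and type-first consumers, there are instances in which no wholesale prices support the optimum.

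*Key words:* assortment planning; pricing; channel coordination; economies of scale; nested multinomial logit model

## 1. Introduction

The party that cares about a product category often does not control it. A department store lets brands run their own counters, and an automobile manufacturer lets dealers decide which models to stock and what to charge. Each decision maker counts the sales that it takes from the others as a gain, which distorts both the assortment and the prices.

Kök and Xu (2011) study this conflict for two brands with concave operational costs. In their brand-primary model consumers pick a brand and then a product type, and in their type-primary model the order is reversed. In their experiments with endogenous prices, decentralization costs between 56% and 92% of category profit. In many instances they find no equilibrium, and they leave its existence open. They also observe that a manufacturer would like its dealers to offer less variety and compete less on price. This paper asks whether it can obtain that outcome with the simplest instrument it has, a charge per unit sold.

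There are good reasons for doubt. The charge on a product is already determined by the requirement that the brand set the right price. Nothing is left with which to steer the decision to carry the product, to choose its quality, or to run it at a very different scale. First-order conditions say little about these decisions, because fixed costs and other economies of scale make profit nonconcave.

We make three contributions. First, we identify exactly the choice models for which wholesale prices always suffice (Theorem 1). Consider a smooth additive random utility model with full support. Its inverse demand gives the net utility that each product needs in order to produce a given vector of sales. Suppose that costs are concave in sales and that attractiveness can be reduced at no cost. Then wholesale prices support every optimum, for every ownership and every such cost structure, if and only if each coordinate of inverse demand is quasiconcave. All nested logit models qualify, whatever their depth. For the two models of Kök and Xu, the wholesale prices have a closed form that involves only the optimal market shares and the nest parameter (Theorem 2).

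Second, we show what is gained by aligning the organization with the consumers' hierarchy (Theorem 3). Suppose that each first-stage nest belongs to a single brand and that price enters all utilities linearly with a common coefficient. Then one wholesale price per brand makes every pure-strategy equilibrium a global optimum. This holds for any number of asymmetric brands and any concave costs. The same conclusions hold for social welfare in place of profit (Corollary 1).

Third, we show that the hierarchy matters for both results. In the type-primary model, with design choices that affect a brand's whole line, the only wholesale prices that support the optimum can also support a worse equilibrium (Proposition 2). If some consumers are brand-primary and the others are type-primary, the optimum may not be supportable at all, even with two products and a common fixed cost (Proposition 3).

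Charging a seller for the margin that it diverts from others is an old idea. It appears in transfer pricing (Hirshleifer 1957), in vertical contracting (Mathewson and Winter 1984), and in merger analysis (Werden 1996, Farrell and Shapiro 2010). On offered products our charges are of this kind, and we claim no novelty for the first-order calculation. Our contribution concerns global deviations and other equilibria. Guesnerie and Laffont (1978) show that nonconcave profit can defeat corrective taxation of a price maker. Winter (1993) shows that a wholesale price generally cannot coordinate both price and service. Spence (1976) and Anderson et al. (1995) compare private and social incentives to offer a product. Ingene and Parry (1995) show that a common two-part tariff generally cannot coordinate asymmetric retailers, and our charges likewise differ across brands.

The closest work in operations is by Bernstein and Federgruen (2003), who coordinate competing retailers with linear demand and scale economies in replenishment, for a given set of products. Cachon and Kök (2007) use adjusted margins to bring decentralized assortments close to the optimum when consumers buy baskets. Aydin and Hausman (2009) coordinate one retailer's assortment with slotting fees. Chen et al. (2026) bound the loss from decentralized pricing, and Besbes and Sauré (2016) study uncoordinated assortment and price competition under the logit model. Our cost model extends those of van Ryzin and Mahajan (1999) and Kök and Xu (2011). We borrow the use of market shares as variables (Berry 1994, Li and Huh 2011) and the reduction of a logit firm to one attraction value (Nocke and Schutz 2018). To our knowledge, the characterization and the optimality of all equilibria are new.

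Section 2 describes the model. Sections 3, 4, and 5 treat general, hierarchical, and mixed choice models. Section 6 compares them, and §7 concludes. Proofs are in the appendix.

## 2. Model

The products $N=\{1,\dots,n\}$ are divided among finitely many brands, and brand $b$ owns the set $N_b$. Product $i$ has net utility $\delta_i$, with $\delta_i=-\infty$ if it is not offered. There is a unit mass of consumers. Each selects the largest of the numbers $\delta_i+\varepsilon_i$ and the no-purchase utility $\varepsilon_0$. The choice probabilities are $P_i(\delta)$ and $P_0(\delta)$.

We call the model *regular* if $(\varepsilon_i-\varepsilon_0)_{i\in N}$ has a positive density and $P$ is continuously differentiable in the finite coordinates of $\delta$, with $\partial P_0/\partial\delta_i<0$. For an assortment $S$, let $\Delta_S$ be the set of sales vectors $q\ge0$ that are positive exactly on $S$ and have $q_0=1-\sum_iq_i>0$. In a regular model, $P$ maps $\mathbb R^S$ one-to-one onto $\Delta_S$ (Hotz and Miller 1993, Norets and Takahashi 2013). We denote its inverse by $(D_j)_{j\in S}$ and call it *inverse demand*.

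In a *hierarchical* (nested logit) model, the products are leaves of a tree. The children of the root are the no-purchase option and the *first-stage nests*. Each internal node $v$ has a scale $\mu_v>0$. Scales weakly increase toward the root, whose scale is $\mu$. Product $i$ has value $\delta_i$, no purchase has value $0$, and an internal node has value $I_v=\mu_v\ln\sum_c\exp(I_c/\mu_v)$, where the sum is over its children. A consumer at $v$ moves to child $c$ with probability $\exp((I_c-I_v)/\mu_v)$. This is a random utility model (McFadden 1978). It is regular, with $\partial P_0/\partial\delta_i=-P_0P_i/\mu$.

A *two-stage* model has one layer of nests, each of scale $1$. It is *brand-primary* if the nests are the brands and *type-primary* if they are the product types.

Brand $b$ selects a *plan* $a_b$ from an arbitrary set. A plan determines the net utilities of the brand's products, and hence its assortment. It also determines the brand's profit $\phi_b(a_b,q_b)$ as a function of its own sales $q_b$. We make two assumptions.

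**(A1) Economies of scale.** The function $\phi_b(a_b,\cdot)$ is finite and convex on the nonnegative vectors supported on the plan's assortment.

**(A2) Free disposal of attractiveness.** For every plan $a_b$, every product $i$ that it offers, and all small $x>0$, there is a plan $a_b'$ that lowers $\delta_i$ by $x$, leaves the other net utilities unchanged, and has $\phi_b(a_b',\cdot)\ge\phi_b(a_b,\cdot)$.

Assumption (A1) says that costs are concave in sales. Assumption (A2) holds whenever prices can be raised and each net utility is continuous and strictly decreasing in its price. Price responses may be nonlinear and may differ across products.

Some results use *standard plans*. Such a plan consists of a *design* $\xi$, taken from an arbitrary set, and unrestricted real prices $r_i$. The design fixes an assortment, utilities $u_i(\xi)$, and a concave cost function $C_b(\xi,\cdot)$. Then
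$$\delta_i=u_i(\xi)-r_i,\qquad \phi_b=\sum_i r_iq_i-C_b(\xi,q_b).$$
Designs can represent shelf limits, shared fixed costs, quality, and advertising. In Kök and Xu (2011), a design is an assortment $S_b$, and its cost is $\sum_{i\in S_b}(cq_i+C(q_i))$ with $C$ concave.

Under centralized management, the profile of plans $a$ is chosen to maximize category profit
$$\Pi(a)=\sum_b\phi_b(a_b,q_b),\qquad q=P(\delta(a)).$$
We call a maximizer *optimal* and mark its quantities with an asterisk. Our results apply whenever a maximizer exists.

Under decentralized management, a coordinator announces *wholesale prices* $w\in\mathbb R^n$, which are charges per unit in addition to true costs. The brands then choose plans simultaneously, and brand $b$ earns
$$\pi_b^w(a)=\phi_b(a_b,q_b)-\sum_{i\in N_b}w_iq_i .$$
The charges are transfers, so they do not enter $\Pi$. An *equilibrium* is a pure-strategy Nash equilibrium, and $w$ *supports* $a$ if $a$ is an equilibrium under $w$.

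## 3. The General Choice Model

Without wholesale prices, the game may have no equilibrium. The reason is familiar from price competition with fixed costs: the monopoly price invites entry, and duopoly prices do not pay for it.

**Proposition 1.** *Consider one product type, two brands with equal utilities, zero unit cost, and a fixed cost $\kappa$ for offering the product. In both the brand-primary and the type-primary model, for every $\mu\ge1$, there is a nonempty open interval of $\kappa$ for which the game with $w=0$ has no equilibrium.*

Our first main result says when wholesale prices restore existence and optimality together.

**Theorem 1.** *For a regular choice model, the following statements are equivalent.*

*(i) For every assortment $S$ and every $j\in S$, the inverse demand $D_j$ is quasiconcave on $\Delta_S$.*

*(ii) For every division of the products among brands and all plan sets satisfying (A1) and (A2), every optimal profile $a^*$ is supported by some wholesale prices.*

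*If (i) holds, the wholesale prices can be chosen nonnegative and such that, for every brand $b$ and plan $a_b$,*
$$\pi_b^w(a_b,a_{-b}^*)-\pi_b^w(a^*)\ \le\ \Pi(a_b,a_{-b}^*)-\Pi(a^*).\tag{1}$$

Condition (i) describes diminishing displacement. If product $j$'s net utility is held fixed, its sales are a convex function of the other products' sales. A charge calibrated to the marginal harm at the optimum then overstates the harm of a large expansion and understates the benefit of a large retreat. The rivals' economies of scale work in the same direction, because they make rival profit convex in rival sales. Hence any deviation costs the brand at least as much as it costs the category.

Inequality (1) also settles participation. Suppose that a brand can withdraw and earn zero. Applying (1) to that plan shows that its equilibrium payoff is at least its marginal contribution to optimal category profit.

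The proof of necessity uses plans in which brands buy attractiveness with a fixed expenditure at a given unit margin. Section 5 shows that coordination can also fail with ordinary pricing and a common fixed cost.

## 4. The Hierarchical Choice Models

In a two-stage model, let $P(t)$ be the probability of nest $t$, and let $P(b\mid t)$ be brand $b$'s share of that nest. We set $P(b\mid t)=1$ if nothing is offered in the nest.

**Theorem 2.** *Every hierarchical model has quasiconcave inverse demand. Hence, for any ownership and any plans satisfying (A1) and (A2), every optimal profile is supported by nonnegative wholesale prices satisfying (1).*

*In a two-stage model with standard plans, it suffices to charge brand $b$, on each of its products in nest $t$,*
$$w_{bt}=\frac{\mu}{P_0^*}-\frac{\mu\,k_{bt}}{1-\sum_{s}k_{bs}P(s)^*P(b\mid s)^*},\qquad k_{bt}=\frac1{\mu-(\mu-1)P(b\mid t)^*}.\tag{2}$$

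The first term in (2) is the centralized markup found by Kök and Xu. The second is their best-response markup, evaluated at the centralized shares. The difference is what it takes to correct prices. The theorem says that this difference also corrects assortments and designs. Costs enter only through the optimal shares, and the formula applies equally to products that should not be offered.

### 4.1. The Brand-Primary Choice Model

Supporting the optimum leaves open whether the brands might settle on something worse. With fixed costs this is a real concern, since the wrong brand could occupy the market and keep the right one out.

We say that ownership is *aligned* if every first-stage nest belongs to a single brand. This includes the brand-primary model, and the multinomial logit model with any ownership. Let $P(b)$ denote brand $b$'s total share.

**Theorem 3.** *Consider a hierarchical model with aligned ownership and standard plans. Let $a^*$ be optimal, and charge brand $b$, on all of its products,*
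$$w_b=\frac{\mu}{P_0^*}-\frac{\mu}{1-P(b)^*}.\tag{3}$$
*Then $a^*$ is an equilibrium, and every equilibrium is optimal. In particular, a unique optimum is the unique equilibrium.*

One number per brand thus selects the global solution of a nonconcave problem with any number of products and designs. Larger brands pay less per unit, because they already internalize more of the cannibalization that they cause. For example, let $\mu=1.5$ and let the optimal brand shares be $1/2$ and $1/4$. The category markup is $6$, and the two wholesale prices are $3$ and $4$.

The proof compares an arbitrary equilibrium with three alternatives. A brand can switch to its optimal plan. It can use its equilibrium plan against the rivals' optimal plans. Finally, the category can keep all equilibrium designs and reprice them. The three resulting inequalities are compatible only if the equilibrium is optimal.

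### 4.2. The Type-Primary Choice Model

In the type-primary model, (2) charges a brand more on types in which its rivals are strong and less on types that it has to itself. These charges support the optimum, but they may support other outcomes too.

**Proposition 2.** *For every $\mu>1$, there is a type-primary instance with two brands, three types, and standard plans that has the following properties. The optimum is unique, exactly one vector $w$ supports it, and the same $w$ supports a profile that is not optimal.*

In this instance, a design choice changes the utilities of two products at once. We do not know whether the same can happen when designs are just assortments and costs are separable across products.

The difficulty can be avoided by delegating differently. If consumers are type-primary and each type has its own manager, whose costs depend only on that type's decisions and sales, then ownership is aligned and Theorem 3 applies.

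### 4.3. Consumer Surplus

With standard plans in a hierarchical model, consumer surplus equals $-\mu\ln P_0$ up to a constant.

**Corollary 1.** *Consider a hierarchical model with standard plans, and let $a^*$ maximize $\Pi-\theta\mu\ln P_0$ for some $\theta\ge0$. Then $a^*$ is supported by per-unit charges, which may be negative. If ownership is aligned, the charges can be chosen so that every equilibrium maximizes this objective.*

For $\theta=1$, per-unit subsidies alone support the socially optimal products and prices, and no payment toward fixed costs is needed.

## 5. The Mixed Choice Model

Suppose that a fraction $\omega$ of consumers is type-primary and the rest are brand-primary, with the same utilities and the same $\mu$. Kök and Xu suggest that such a population should resemble the type-primary model in its assortment and price properties. For coordination, it differs from both pure models.

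**Proposition 3.** *Let $\mu>1$ and $0<\omega<1$. There is an instance of the mixed model with one product type, two brands with different utilities, zero unit cost, and a common fixed cost, in which an optimal profile exists and no wholesale prices support any optimal profile.*

A weak brand sells mainly to brand-primary consumers, many of whom would otherwise buy nothing. Its marginal customers include more type-primary consumers, who come largely from its rival. The charge that corrects its price therefore exceeds the average harm that it causes, and it drops a product that the category should carry.

## 6. Summary and Comparison of the Models

Table 1 collects the results for standard plans.

**Table 1. Coordination by wholesale prices**

| | Brand-primary | Type-primary | Mixed |
|---|---|---|---|
| The optimum can be supported | Always | Always | Not always |
| It can be supported with no inferior equilibrium | Always | Not always | Not always |
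| Supporting charges | One per brand, (3) | One per brand and type, (2) | May not exist |

The first row depends on the consumers alone: any single hierarchy is enough, however ownership cuts across it. The second row depends on how ownership relates to that hierarchy. It gives a precise sense to the advice of Kök and Xu that planning should be organized around the consumers' choice process.

## 7. Conclusion

Among regular random utility models, quasiconcave inverse demand is exactly what allows wholesale prices to support the centralized solution for every ownership and all plans satisfying (A1) and (A2). Hierarchical choice has this property. With aligned ownership and standard plans, the same charges also eliminate all inferior equilibria.

The analysis has limits. The coordinator must know the optimal shares and be free to charge different brands different amounts. Assortments and prices are chosen simultaneously, as in Kök and Xu (2011), and a prior commitment to assortments would add strategic effects that we have not studied. Theorem 3 concerns pure strategies only. It would be useful to know how much profit wholesale prices can guarantee when consumers follow different hierarchies.

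## Appendix

**Proof of Proposition 1.** Let $B(y)$ be a brand's maximal revenue when its rival charges $y$, where $y=\infty$ means that the rival is absent. The maximum is attained, and $B$ is strictly increasing.

Let $P$ be the brand's sales and $r$ its price. The quantity $-\partial\ln P/\partial r$ equals $(1-P)/\mu$ in the brand-primary model. In the type-primary model it equals $1-s+(s-P)/\mu\ge(1-P)/\mu$, where $s$ is the brand's share of the nest. A best price therefore satisfies $r(1-P)\le\mu$, that is, $r\le\mu+B(y)$, with equality when $y=\infty$.

Put $r^M=\mu+B(\infty)$ and $\bar r=\mu+B(r^M)<r^M$, and let $B(\bar r)<\kappa<B(r^M)$. If no brand is active, one gains by entering. If exactly one is active, it charges $r^M$, and the other gains by entering. If both are active, both prices are at most $r^M$, hence at most $\bar r$, and both brands lose money. □

**Proof of Theorem 1.** For an assortment $S$, let $J$ be the matrix with entries $J_{ik}=\partial P_k/\partial\delta_i$ for $i,k\in S$. Its off-diagonal entries are nonpositive, and its row sums $-\partial P_0/\partial\delta_i$ are positive. Hence $J$ and its principal submatrices have nonnegative inverses with positive diagonals. By the inverse function theorem, $\nabla D_j=J^{-1}\mathbf e_j$ on $\Delta_S$, where $\mathbf e_j$ is the $j$th unit vector.

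*(i) implies (ii).* Let $a^*$ be optimal, with assortment $S$, net utilities $\delta^*$, and sales $q^*$. Evaluate $J$ at $\delta^*$. Let $m\in\mathbb R^S$ collect subgradients of the functions $\phi_b(a_b^*,\cdot)$ at $q_b^*$. These exist because $q^*$ is positive on $S$.

*Step 1: $Jm\ge0$.* Lower $\delta_i$ by $x$ as in (A2). By (A1) and (A2), category profit changes by at least $m\cdot(P(\delta^*-x\mathbf e_i)-q^*)$. This quantity is nonpositive by optimality. Dividing by $x$ and letting $x\downarrow0$ gives $(Jm)_i\ge0$.

*Step 2: supporting vectors.* For $j\in S$, define $n^j\in\mathbb R^n_+$ by $n^j_i=\partial D_j(q^*)/\partial q_i$ for $i\in S$ and $n^j_i=n^j_j$ for $i\notin S$. We claim that
$$n^j\cdot(P(\delta)-q^*)\ge0\quad\text{whenever }\delta_j=\delta_j^*.\tag{4}$$
By continuity we may assume that every coordinate of $\delta$ is finite. Let $q=P(\delta)$. Form $\tilde q\in\Delta_S$ by transferring to $j$ the sales of all products outside $S$, and let $\tilde\delta$ be the net utilities that produce $\tilde q$.

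We show that $\tilde\delta_j\ge\delta_j$ by a substitution argument of the kind used by Berry et al. (2013). Suppose not, and let $K=\{0\}\cup\{i\in S:\tilde\delta_i\ge\delta_i\}$, so that $j\notin K$. In passing from $\delta$ to $\tilde\delta$, no alternative in $K$ becomes worse and every other alternative does. Thus no consumer leaves $K$. By the positive density, a positive mass of consumers moves from $j$ into $K$. This is impossible, because $q$ and $\tilde q$ agree on $K$.

Therefore $D_j(\tilde q)\ge D_j(q^*)$. Quasiconcavity gives $\nabla D_j(q^*)\cdot(\tilde q-q^*)\ge0$, which is (4).

*Step 3: the wholesale prices.* Fix a brand $b$, and let $O=S\cap N_b$ and $R=S\setminus N_b$. Define $g\in\mathbb R^S$ by $g_O=J_{OO}^{-1}(Jm)_O\ge0$ and $g_R=0$. Put $y=J(m-g)$. Then
$$y_O=0,\qquad y_R=(Jm)_R-J_{RO}\,g_O\ge0.$$
The vector $\sum_{j\in R}y_jn^j$ equals $J^{-1}y=m-g$ on $S$, so it equals $m$ on $R$. Define
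$$w_i=\sum_{j\in R}y_jn^j_i\ge0,\qquad i\in N_b.\tag{5}$$

*Step 4: deviations.* Let brand $b$ switch to any plan, and let $q$ be the resulting sales. The net utilities on $R$ do not change, and $q-q^*$ vanishes outside $N_b\cup R$. Multiplying (4) by $y_j$ and summing over $j\in R$ gives
$$\sum_{i\in N_b}w_i(q_i-q_i^*)+\sum_{j\in R}m_j(q_j-q_j^*)\ge0.\tag{6}$$
By (A1), the sum $\sum_{c\ne b}\phi_c$ changes by at least the second term of (6), and hence by at least $-\sum_{i\in N_b}w_i(q_i-q_i^*)$. Adding the change in $\phi_b$ gives (1). The right side of (1) is nonpositive, so $w$ supports $a^*$.

*(ii) implies (i).* Fix $S$, $j\in S$, and $d\in\mathbb R$. We show that $\{q\in\Delta_S:D_j(q)\ge d\}$ is convex. If $S=\{j\}$, this holds because $D_j$ is increasing. Let $|S|\ge2$.

Fix the sales $q_{-j}$ of the products in $S\setminus\{j\}$. Then $D_j$ is continuous and strictly increasing in $q_j$. As $q_j\to0$, the share $q_0$ stays away from zero, so all net utilities are bounded above. This forces $D_j\to-\infty$. As $q_0\to0$, the largest net utility tends to infinity while $q_j$ stays away from zero. This forces $D_j\to\infty$. Hence $D_j=d$ at exactly one value $q_j=\psi(q_{-j})$, and the set in question is $\{q\in\Delta_S:q_j\ge\psi(q_{-j})\}$. It suffices to show that $\psi$ is convex.

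Let brand 2 own product $j$ and choose any finite $\delta_j\le d$, with profit $q_j$. Let brand 1 own the other products. It offers $S\setminus\{j\}$ at any net utilities $x\in\mathbb R^{S\setminus\{j\}}$, with profit
$$\sum_{i\in S\setminus\{j\}}q_i-\bigl(1-P_0(x,d)\bigr).$$
The subtracted term is a fixed cost that increases with $x$, so (A1) and (A2) hold.

Category profit is $P_0(x,d)-P_0(x,\delta_j)\le0$. Thus every profile $(x^*,d)$ is optimal, and by (ii) some $w$ supports it. Against $\delta_j=d$, brand 1 can attain any $q_{-j}$ in the domain of $\psi$, and its payoff is $-\psi(q_{-j})-w_{-j}\cdot q_{-j}$. Hence $-w_{-j}$ is a subgradient of $\psi$ at the sales produced by $x^*$. Since $x^*$ is arbitrary, $\psi$ has a subgradient at every point of its convex domain. It is therefore convex. □

The remaining proofs use the known constant-markup property (Kök and Xu 2011, Li and Huh 2011), which we prove in the form needed. In a hierarchical model, write $P_0=1/(1+G)$, where $G$ is the sum of $\exp(I_v/\mu)$ over the first-stage nests. To work in *normalized units* means to divide all money, utilities, and scales by $\mu$.

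**Lemma 1.** *(i) In a hierarchical model with standard plans, the vector $m$ of subgradients at an optimum has $m_i=\mu/P_0^*$ for every offered product.*

*(ii) Consider a two-stage model in normalized units, with a fixed nonempty assortment and no costs. Revenue is uniquely maximized by giving all products the price $p$ that solves $G(p\mathbf 1)=p-1$, where $G$ is viewed as a function of prices. The maximal revenue is $p-1$.*

*Proof.* (i) Keep the optimal designs and change the prices to $r$. Category profit is at least $\Pi(a^*)+(r-r^*)\cdot P+m\cdot(P-q^*)$, with equality at $r^*$. This smooth function is therefore maximized at $r^*$, which gives $Jm=q^*$. Since $J\mathbf 1=P_0^*q^*/\mu$, the claim follows.

(ii) The function $G$ is convex in prices. The numbers $x_i=-\partial G/\partial r_i=(1+G)P_i$ sum to $G$. For any prices $r$,
$$p-1=G(p\mathbf 1)\ge G(r)-\sum_ix_i(p-r_i)=\sum_ir_ix_i-(p-1)G(r).$$
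Hence $\sum_ir_iP_i\le p-1$, with equality at $p\mathbf 1$. Uniqueness follows from (i). □

**Proof of Theorem 2.** List the nests that contain product $j$, from the smallest to its first-stage nest. Let their total sales be $Q_1,\dots,Q_L$ and their scales $\mu_1\le\dots\le\mu_L$, and put $\mu_{L+1}=\mu$. Taking logarithms of the transition probabilities along this path and telescoping gives the known inverse (Berry 1994, Monardo et al. 2026)
$$D_j(q)=\mu_1\ln q_j+\sum_{l=1}^L(\mu_{l+1}-\mu_l)\ln Q_l-\mu\ln q_0.\tag{7}$$
The coefficients before the last term are nonnegative and sum to $\mu$. Thus $D_j\ge d$ says that a weighted geometric mean of linear functions of $q$ is at least $e^{d/\mu}q_0$. The mean is concave and $q_0$ is affine, so this set is convex. Theorem 1 now applies.

Formula (7) is valid, smooth, and quasiconcave on the whole set $\{q\ge0:q_j>0,\ q_0>0\}$. Its full gradient at $q^*$ is nonnegative and satisfies (4), so we may use it as $n^j$ in (5). In a two-stage model, for $j$ in nest $t$,
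$$n^j_i=\frac{\mathbf 1\{i=j\}}{q_j^*}+\frac{(\mu-1)\mathbf 1\{i\in t\}}{P(t)^*}+\frac{\mu}{P_0^*}.$$

Fix $b$ and write $s_t=P(b\mid t)^*$. Let $Y_t$ be the sum of the $y_j$ over rival products in nest $t$, and let $Y=\sum_tY_t$. Then (5) gives
$$w_{bt}=(\mu-1)Y_t/P(t)^*+\mu Y/P_0^*,$$
where the first term is zero for an empty nest. Put $g_t=\mu/P_0^*-w_{bt}$ and $\lambda=\mu(1-Y)/P_0^*$.

For a rival product $j$ offered in nest $t$, Step 3 and Lemma 1(i) give $\mu/P_0^*=y_j/q_j^*+w_{bt}$. Hence $Y_t=P(t)^*(1-s_t)g_t$. It follows that $g_t=\lambda-(\mu-1)(1-s_t)g_t$, that is, $g_t=\lambda k_{bt}$. Finally, $\mu(1-s_t)k_{bt}=1-s_tk_{bt}$, so
$$\lambda P_0^*=\mu-\mu Y=\mu-\lambda\sum_tP(t)^*(1-s_tk_{bt}).$$
Thus $\lambda\bigl(1-\sum_tk_{bt}P(t)^*s_t\bigr)=\mu$, which proves (2). □

**Proof of Theorem 3.** We use normalized units. Let $h_b$ be the sum of $e^{I_v}$ over brand $b$'s first-stage nests. Write
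$$G=\sum_bh_b,\quad H=1+G,\quad H_{-b}=H-h_b,\quad s_b=\frac{h_b}H,\quad \rho_b=\frac{h_b}{H_{-b}}.$$
Then (3) reads $w_b=G^*-\rho_b^*$, and Lemma 1(i) gives $m_i=H^*$.

If brand $b$ deviates from $a^*$ and obtains share $s$, its rivals' total sales are $(1-s)(1-1/H_{-b}^*)$. Since $H^*(1-1/H^*_{-b})=w_b$, relation (6) holds with equality. Hence $a^*$ is an equilibrium.

Now let $a$ be any equilibrium, and let unstarred quantities refer to it. Define
$$\ell_b=\rho_b-\rho_b^*,\qquad z_b=\ln\frac{H_{-b}^*}{H_{-b}},\qquad \alpha=\frac{H^*}H,\qquad\chi(x)=e^x-1-x.$$
The function $\chi$ vanishes at zero and increases strictly as its argument moves away from zero in either direction.

*Step 1: linear bounds on profit.* To *shift* a plan by $x$ is to raise all of its prices by $x$. This multiplies $h_b$ by $e^{-x}$. By alignment, the proportions in which the brand sells its products depend neither on $x$ nor on the rivals' plans. The profit of a plan is therefore a convex function of the brand's total share $s$.

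Take a tangent at $s_b$. This gives numbers $m_b$ and $F_b$ such that $a_b$ shifted by $x$ earns at least $(m_b+x)s-F_b$ before charges, with equality at $x=0$ and $s=s_b$. Because $a$ is an equilibrium, $x=0$ maximizes this lower bound net of charges. The first-order condition is $m_b-w_b=1/(1-s_b)=1+\rho_b$. Thus
$$m_b=H^*+\ell_b,\qquad\pi_b^w(a)=\rho_b-F_b.$$
If $h_b=0$, we define $m_b$ by the first formula and let $F_b$ be the plan's cost.

In the same way, $a_b^*$ shifted by $x$ earns at least $(H^*+x)s-F_b^*$ before charges. Moreover, $\pi_b^w(a^*)=\rho_b^*-F_b^*$ and $\Pi(a^*)=G^*-\sum_bF_b^*$.

*Step 2: three comparisons.* Let $d_b$ and $d_b'$ be the unique solutions of
$$\rho_b^*+d_b=\rho_b^*e^{z_b-d_b},\qquad\rho_b+d_b'=\rho_be^{-z_b-d_b'}.\tag{8}$$
If $h_b^*=0$, then $d_b=0$. Otherwise,
$$z_b=d_b+\ln(1+d_b/\rho_b^*).\tag{9}$$

Against $a_{-b}$, the plan $a_b^*$ shifted by $d_b$ obtains the share $(\rho_b^*+d_b)/(1+\rho_b^*+d_b)$. Its payoff is thus at least $\rho_b^*+d_b-F_b^*$. Since $a$ is an equilibrium,
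$$F_b-F_b^*\le\ell_b-d_b.\tag{10}$$

Against $a_{-b}^*$, the plan $a_b$ shifted by $d_b'$ earns at least $\rho_b+d_b'-F_b$. This cannot exceed $\rho_b^*-F_b^*$, so (10) gives $d_b'\le-d_b$. The function $(\rho_b+x)e^x$ is increasing for $x\ge-\rho_b$, and hence $\rho_be^{-z_b}\le(\rho_b-d_b)e^{-d_b}$. Multiplying by $\rho_b^*e^{z_b}=(\rho_b^*+d_b)e^{d_b}$ yields $\rho_b\rho_b^*\le(\rho_b-d_b)(\rho_b^*+d_b)$, that is,
$$d_b(\ell_b-d_b)\ge0.\tag{11}$$

Finally, let $f$ be the unique solution of
$$\sum_bh_be^{\ell_b-f}=G^*+f.\tag{12}$$
Shift every plan $a_b$ by $f-\ell_b$. All the linear bounds then have slope $H^*+f$, and total sales are $(G^*+f)/(H^*+f)$. Category profit is at least $G^*+f-\sum_bF_b$. Optimality of $a^*$ and (10) give
$$f\le\sum_b(\ell_b-d_b).\tag{13}$$

*Step 3: accounting.* Put
$$T_b=d_b+\rho_b^*(H_{-b}-H_{-b}^*)/H.$$
We have $\sum_bw_bs_b^*=G^*-\sum_b\rho_b^*$ and $G^*=\sum_b\rho_b^*H_{-b}^*$. Therefore
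$$\sum_bw_b(s_b-s_b^*)=\frac{\sum_b\rho_b^*H_{-b}-G^*}{H}=\sum_b(T_b-d_b).$$
Category profit is the sum of the brands' payoffs and the charges, so (10) implies
$$\Pi(a)-\Pi(a^*)\ge\sum_bT_b.\tag{14}$$

Next we compute $\sum_bm_bs_b-G^*$ in two ways. Using $m_bs_b=\rho_b+w_bs_b$, it equals $\sum_b(\ell_b-d_b+T_b)$. Using $m_b=H^*+\ell_b$, it equals $(G-G^*)/H+\sum_bs_b\ell_b$, which by (12) is $f-\sum_bs_b\chi(\ell_b-f)$. Together with (13), this gives
$$\sum_b\bigl[T_b+s_b\chi(\ell_b-f)\bigr]\le0.\tag{15}$$

*Step 4: bounds on $T_b$.* From (9) and $\ln(1+x)\le x$, we get $d_b\ge s_b^*z_b$. This also holds when $h_b^*=0$. Since $T_b=d_b+s_b^*\alpha(e^{-z_b}-1)$,
$$T_b\ \ge\ s_b^*\bigl[\chi(-z_b)+(\alpha-1)(e^{-z_b}-1)\bigr]\ \ge\ -s_b^*\chi(\ln\alpha).\tag{16}$$
The second inequality holds because the bracket is minimized at $z_b=\ln\alpha$.

By (8), we can also write $T_b=d_b+(1-s_b)\bigl(\rho_b^*-(\rho_b^*+d_b)e^{d_b}\bigr)$. Substituting $s_b=(1-s_b)\rho_b$ and $1=(1-s_b)(1+\rho_b)$, and then using (11), gives
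$$T_b+s_b\chi(d_b)=(1-s_b)(\ell_b-d_b)(e^{d_b}-1)\ge0.\tag{17}$$

*Step 5: $f(G-G^*)\ge0$.* Suppose not. By (12), both $G$ and $G^*$ are then positive, and $G^*/G$ lies strictly between $1$ and $(G^*+f)/G$. Apply Jensen's inequality to the convex function $y\mapsto\chi(\ln y)$, with weights $h_b/G$. By (12),
$$\sum_bs_b\chi(\ell_b-f)\ge\frac GH\,\chi\Bigl(\ln\frac{G^*+f}G\Bigr)>\frac GH\,\chi\Bigl(\ln\frac{G^*}G\Bigr).$$
Whichever of $G$ and $G^*$ is larger,
$$G\,\chi\Bigl(\ln\frac{G^*}G\Bigr)=\int_G^{G^*}\frac{y-G}{y}\,dy\ \ge\ \int_G^{G^*}\frac{y-G}{1+y}\,dy=H\chi(\ln\alpha).$$
By (16), it follows that $\sum_bs_b\chi(\ell_b-f)>\chi(\ln\alpha)\ge-\sum_bT_b$. This contradicts (15).

*Step 6: conclusion.* By Step 5, there is a sign $\sigma\in\{-1,1\}$ with $\sigma f\ge0$ and $\sigma(G-G^*)\ge0$. Let
$$E=\{b:h_b^*>0\text{ and }\sigma z_b<0\}.$$

For $b\notin E$, either $s_b^*=0$ or $(\alpha-1)(e^{-z_b}-1)\ge0$. Thus $T_b\ge0$ by (16).

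For $b\in E$, equation (9) gives $\sigma d_b<0$. Then (11) gives $\sigma(\ell_b-f)\le\sigma\ell_b\le\sigma d_b<0$. Hence $\chi(\ell_b-f)\ge\chi(d_b)$, and the $b$th term of (15) is nonnegative by (17).

All terms of (15) are therefore zero. For $b\notin E$, this means that $T_b=0$, and that $\ell_b=f$ if $h_b>0$. If $E$ is empty, (14) shows that $a$ is optimal.

Suppose that $E$ is not empty. For $b\in E$, the vanishing of (17) gives $\ell_b=d_b$, so $h_b=h_b^*e^{-d_b}>0$ by (8). The equality $\chi(d_b-f)=\chi(d_b)$ then forces $f=0$, because both arguments have the same sign. Now (12) reduces to $\sum_{b\notin E}h_b=\sum_{b\notin E}h_b^*$.

Choose $b\in E$ with the largest $|d_b|$. The ratio $H_{-b}/H_{-b}^*$ is a weighted average of $1$ and the numbers $e^{-d_c}$ for $c\in E\setminus\{b\}$. Hence $|z_b|\le|d_b|$. But (9) gives $|z_b|>|d_b|$, a contradiction. □

**Proof of Proposition 2.** We use normalized units and write $\gamma=1/\mu$ and $\eta=1-\gamma$. Brand $X$ sells types 1 and 2, and brand $Y$ sells types 1 and 3. Unit costs are zero. The utilities are specified through
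$$G=\bigl[(Ae^{-r_{X1}})^\mu+\zeta'c\,e^{-\mu r_{Y1}}\bigr]^\gamma+A'e^{-r_{X2}}+\zeta'c'e^{-r_{Y3}}.$$
We first fix a small $\nu\in(0,1/2)$ and then take $\zeta>0$ sufficiently small. Put
$$K=2+\gamma-\eta\nu/3,\qquad M=(3+2\eta/3)\nu,\qquad H_{\rm I}=2,\qquad H_{\rm II}=2-\nu.$$

Brand $Y$ has a *small* design with $\zeta'=\zeta^2$ and no fixed cost, and a *large* design with $\zeta'=\zeta$ and fixed cost $\zeta K$. Brand $X$ has designs I and II, with fixed costs $\nu-\zeta M$ and $0$. Design $k$ sets $A=A_ke^{H_k}$ and $A'=(H_k-1-A_k)e^{H_k}$. By Lemma 1(ii), brand $X$ alone would charge $H_k$ and have revenue $H_k-1$.

If $X$ charges $H_k$ and $Y$ charges $2$, then $Y$'s sales are $\zeta'(\alpha_k,\beta_k)+O(\zeta'^2)$, where
$$\alpha_k=c\,e^{-2\mu}A_k^{1-\mu}/H_k,\qquad\beta_k=c'e^{-2}/H_k.$$
Because $\mu>1$, we can choose $c,c'>0$ and $0<A_{\rm I}<A_{\rm II}<1/2$ so that
$$(\alpha_{\rm I},\beta_{\rm I})=(1+\nu,\,2-\nu),\qquad(\alpha_{\rm II},\beta_{\rm II})=(1,2).$$

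*The optimum.* Differentiating the equation in Lemma 1(ii) shows that maximal revenue is $H_k-1+\zeta'U_k+O(\zeta'^2)$, where $U_k=\gamma\alpha_ke^{\mu(2-H_k)}+\beta_ke^{2-H_k}$. For small $\nu$,
$$U_{\rm I}=2+\gamma-\eta\nu<K,\qquad U_{\rm II}=2+\gamma+3\nu+O(\nu^2)<K+M.$$
Consider the design pairs (I, small), (II, small), (I, large), and (II, large). Up to $O(\zeta^2)$, their maximal profits are $1-\nu$ plus $\zeta$ times $M$, $0$, $M+U_{\rm I}-K$, and $U_{\rm II}-K$, respectively. Hence the optimum is unique and uses (I, small).

All four products are offered, so the brands' first-order conditions determine $w$ uniquely. It is therefore given by (2), in normalized units. As $\zeta\to0$, the charges on $X$ are $O(\zeta^2)$, while $w_{Y1}\to2-\gamma$ and $w_{Y3}\to1$.

*A price equilibrium under (II, large).* Ignore fixed costs and divide $Y$'s payoff by $\zeta$. Both payoffs are smooth in prices, charges, and $\zeta$, including at $\zeta=0$. In the limit, $X$'s payoff does not depend on $Y$'s prices and is uniquely maximized at $(H_{\rm II},H_{\rm II})$. Its Hessian there is minus the diagonal matrix of $X$'s sales. The limit of $Y$'s payoff is a positive combination of $(r_{Y1}-2+\gamma)e^{-\mu r_{Y1}}$ and $(r_{Y3}-1)e^{-r_{Y3}}$. It is uniquely maximized at $(2,2)$, also with a negative definite Hessian. The implicit function theorem gives, for small $\zeta$, nearby prices that satisfy both brands' first-order conditions.

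These prices are global best responses. A negative margin is dominated by an infinite price. On margins in $[0,\infty]$, each payoff converges uniformly to its limit, because a product's sales, scaled by $1/\zeta$ for $Y$, are bounded by an exponentially decreasing function of its price. All maximizers therefore lie in a small neighborhood of the limit maximizer, where the payoff is strictly concave.

*Design deviations.* Brand $Y$ earns $\zeta(\gamma\alpha_{\rm II}+\beta_{\rm II}-K)+o(\zeta)=\zeta\eta\nu/3+o(\zeta)$. The small design would earn only $O(\zeta^2)$.

The same localization of maximizers applies to either design of $X$. By the envelope theorem, its best payoff under design $k$, before fixed costs, is $H_k-1-\zeta L_k+o(\zeta)$, where
$$L_k=H_k(\alpha_k+\beta_k)-\gamma\alpha_k-\beta_k.$$
Here $L_{\rm I}-L_{\rm II}=(3+\eta)\nu>M$, so $X$ prefers design II. The profile is an equilibrium, and it is not optimal. □

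**Proof of Corollary 1.** Let $W=\Pi-\theta\mu\ln P_0$ and $\tau=\theta\mu/P_0^*$. By convexity of $-\ln$, there is a constant $c$ such that $\tilde\Pi=\Pi+\tau(1-P_0)$ satisfies $\tilde\Pi+c\le W$, with equality at $a^*$. Hence $a^*$ maximizes $\tilde\Pi$, and every maximizer of $\tilde\Pi$ maximizes $W$. The function $\tilde\Pi$ is category profit after every unit cost is reduced by $\tau$. Apply Theorem 2 or Theorem 3 to those costs, and subtract $\tau$ from the resulting charges. □

**Proof of Proposition 3.** We use normalized units and write $\gamma=1/\mu$. Choose utilities so that
$$y_X=e^{\delta_X}=\zeta e^{1-r_X},\qquad y_Y=e^{\delta_Y}=\zeta z\,e^{1-r_Y},\qquad 0<z<1.$$
Brand-primary consumers have $G=y_X+y_Y$, and type-primary consumers have $G=(y_X^\mu+y_Y^\mu)^\gamma$. Define
$$g(z)=(1-\omega)(1+z)+\omega(1+z^\mu)^\gamma,\qquad x(z)=zg'(z).$$
As $z\to0$, with errors $o(z^\mu)$,
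$$g(z)-1=(1-\omega)z+\omega\gamma z^\mu,\quad x(z)=(1-\omega)z+\omega z^\mu,\quad zx'(z)=(1-\omega)z+\omega\mu z^\mu.$$
Because $\mu>1$ and $\omega<1$, it follows that
$$g(z)-1-\frac{x(z)^2}{zx'(z)}=\omega\,\frac{(\mu-1)^2}{\mu}\,z^\mu+o(z^\mu).$$
Fix $z$ so that this difference is positive, and choose $K$ with
$$\frac{x(z)^2}{zx'(z)}<K<g(z)-1.$$
Note that $g(z)-1\le z<1$. Let each product have fixed cost $\zeta K$, and let $\zeta\to0$.

By Lemma 1(ii), the revenue per consumer in either segment is at most that segment's $G$ at prices $(1,1)$. These prices attain both bounds up to $O(\zeta^2)$. Up to $O(\zeta^2)$, maximal revenue is therefore $\zeta g(z)$ with both products, $\zeta$ with $X$ alone, and $\zeta z$ with $Y$ alone.

Negative prices are dominated, and revenue is continuous on $[0,\infty]^2$, so the maximum with both products is attained. It is attained at finite prices because $g(z)>1$. Since $K<g(z)-1<1$, an optimal profile exists for small $\zeta$, and every optimal profile offers both products.

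At optimal prices, each segment's revenue is within $O(\zeta^2)$ of its bound. For the brand-primary segment, this requires $r_Xe^{1-r_X}+z\,r_Ye^{1-r_Y}\to1+z$. Hence all optimal prices converge to $(1,1)$.

Suppose that some $w$ supports an optimal profile. Brand $Y$'s first-order condition gives $r_Y-w_Y=P_Y/|\partial P_Y/\partial r_Y|$. Near prices $(1,1)$, we have $P_Y=\zeta x(z)+o(\zeta)$ and $|\partial P_Y/\partial r_Y|=\zeta zx'(z)+o(\zeta)$. Its payoff is thus
$$\frac{P_Y^2}{|\partial P_Y/\partial r_Y|}-\zeta K=\zeta\left(\frac{x(z)^2}{zx'(z)}-K\right)+o(\zeta).$$
This expression does not depend on $w$ and is negative for small $\zeta$. Brand $Y$ gains by offering nothing, a contradiction. □
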